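# Multiple Packing: Polynomial List Sizes for Superballs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiple packing of $\ell_p$ balls is a point set in $\mathbb R^n$ with fewer than $L$ points in every $\ell_p$ ball of radius $(nN)^{1/p}$. Let $2\le p<\infty$ and $0<\delta\le1/2$. We ask how large $L$ must be, as $n\to\infty$, for the noise power $N$ to come within a factor $e^{-\delta}$ of the volume limit. For $p=2$, random coding is known to give $L=O(\delta^{-1}\ln(1/\delta))$, but the corresponding bound for general $p$ grows with $p$. We prove that $L=O(\delta^{-5/2}\ln^3(1/\delta))$ suffices, with a constant independent of $p$, even under the stronger average-radius notion. We also prove that $L=\Omega(\delta^{-7/6})$ is necessary whenever $p\ge\delta^{-1/2}$, even under the standard notion. So the list size needed uniformly in $p$ is polynomial in $1/\delta$, with exponent strictly larger than one. The exact exponent remains open.

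## I. Introduction

This paper concerns multiple packings of $\ell_p$ balls, also called superballs. Let $2\le p<\infty$, $N>0$ and $L\in\mathbb Z_{\ge2}$. A set $\mathcal C\subset\mathbb R^n$ is a *$(p,N,L-1)$-multiple packing* if no closed $\ell_p$ ball of radius $(nN)^{1/p}$ contains $L$ of its points. Such a set is a code that can be decoded to a list of size $L-1$ under adversarial noise of $p$-th power at most $nN$.

The *rate* of $\mathcal C$ is $1/n$ times the logarithm of its number of points per unit volume. Write $C_{L-1}(p,N)$ for the largest rate as $n\to\infty$, and $\overline C_{L-1}(p,N)$ for its average-radius counterpart (see Section IX). Comparing volumes bounds both by
$$C_{\rm LD}(p,N):=-\ln\big(2\Gamma(1+1/p)\big)-\tfrac1p\ln(epN).$$
We study the normalized gaps
$$\kappa_L(p):=p\big(C_{\rm LD}(p,N)-C_{L-1}(p,N)\big),\qquad \bar\kappa_L(p):=p\big(C_{\rm LD}(p,N)-\overline C_{L-1}(p,N)\big).$$
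By scaling they do not depend on $N$, and $0\le\kappa_L(p)\le\bar\kappa_L(p)$. At any fixed rate, the best codes with list size $L-1$ tolerate $e^{-\kappa_L(p)}$ times the noise power that the volume bound allows.

Zhang and Vatedka [ZV22a] gave a complete proof of the random coding bound for $p=2$ and proposed the $\ell_p$ problem. For large $p$ it is not clear what to expect. Superballs approach the cube, which tiles space, so one might expect short lists to suffice. On the other hand, the random coding bound on $\bar\kappa_L(p)$ deteriorates linearly in $p$ (Proposition 8).

We show that $\bar\kappa_L(p)\to0$ polynomially in $L$, uniformly in $p$. We also show that the uniform convergence is polynomially slower than in Euclidean space.

## II. Related works

For $L=2$, the problem is translative packing of superballs. Van der Corput and Schaake [vdCS36] proved $\kappa_2(p)\ge\ln2$, so unique decoding stays a constant factor away from the volume limit on noise power. Sah, Sawhney, Stoner and Zhao [SSSZ20] improved this bound by an amount that vanishes as $p\to\infty$. Following Rush and Sloane [RS87], Elkies, Odlyzko and Rush [EOR91] obtained $\kappa_2(p)\le(1+o(1))\ln\ln p$; see [SSSZ20, §3.2].

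For $p=2$, the work of Blachman and Few [BF63], Blinovsky [Bli05], and Zhang and Vatedka [ZV22a, ZV22b] gives
$$\ln\frac L{L-1}\le\kappa_L(2)\le\bar\kappa_L(2)\le\ln\frac L{L-1}+\frac{\ln L}{L-1}.\tag{1}$$
We know of no earlier bounds for $p>2$ that track both $p$ and $L$.

In Hamming space with fixed alphabet and error fraction, list size $O(1/\varepsilon)$ suffices at gap $\varepsilon$ from capacity. For the average-radius notion, Guruswami and Narayanan [GN14] proved a lower bound $\Omega(\varepsilon^{-1/2})$ for binary codes. C. Zhang and Shangguan [ZS27] recently proved the matching bound $\Omega(1/\varepsilon)$.

## III. Our results

Throughout, $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants, independent of $p$, $L$ and $n$.

**Theorem 1.** For all $2\le p<\infty$ and $L\ge2$,
$$\bar\kappa_L(p)\lesssim\min\Big\{\Big(\frac{\ln^3L}{L}\Big)^{2/5},\ \frac{p\ln L}{L}\Big\}.$$

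**Theorem 2.** For all $2\le p<\infty$ and $L\ge2$,
$$\kappa_L(p)\gtrsim\min\Big\{L^{-6/7},\ \frac{p^{1/3}}{L}\Big\}.$$

Since $\kappa_L\le\bar\kappa_L$, both theorems hold for both notions. Theorem 2 applies to arbitrary point sets. The second term in Theorem 1 is ordinary random coding, and the content of that theorem is the first term. Neither theorem improves (1) at $p=2$.

## IV. List size near capacity

Let $L(p,\delta)$ be the least $L\ge2$ with $\kappa_L(p)\le\delta$. Define $\overline L(p,\delta)$ in the same way from $\bar\kappa_L(p)$. Inverting the two theorems gives the following.

**Corollary 3.** For $2\le p<\infty$ and $0<\delta\le1/2$,
$$\min\{\delta^{-7/6},\,p^{1/3}\delta^{-1}\}\lesssim L(p,\delta)\le\overline L(p,\delta)\lesssim\delta^{-5/2}\ln^3(1/\delta).$$
In particular, $L(p,\delta)\gtrsim\delta^{-7/6}$ when $p\ge\delta^{-1/2}$.

Thus no bound of the Euclidean form $\delta^{-1}\ln^{O(1)}(1/\delta)$ holds uniformly in $p$.

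## V. Our techniques

This section is informal. The extremal noise has density proportional to $e^{-|u|^p}$. For large $p$ this is a box with edges of width $1/p$. The edges have a skewed profile, so the right edge of one box does not complement the left edge of the next. Both proofs turn on this skewness.

The construction has three ingredients.

1. We perturb $\mathbb Z^n$ by a hierarchical antisymmetric matrix. The determinant changes only to second order, but integer vectors with even block sums become long. It then suffices to protect one parity bit per block, and the blocks have length proportional to $p$.
2. We shift each block along its diagonal by a wide logistic random variable. This cancels the effect of the skewness at a small cost.
3. We choose the parities and shifts by random coding with expurgation.

The $2\times2$ perturbation comes from the tiling by squares of two sizes; see [Böl01, Füh22] for higher-dimensional versions of that tiling. Using one code per level is in the spirit of Construction D [BS83]. The second ingredient is a quantitative case of stochastic dominance under independent noise [PST20].

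The converse follows the Blichfeldt–Elias scheme. We add noise to a codeword, sample $L$ codewords from the posterior, and improve the center coordinate by coordinate. In each coordinate there are two cases. If the two edges of the noise are unbalanced, shifting the center gives a gain. If they are balanced, a dispersive estimate forces the input distribution to be spread out, and then fluctuations among the $L$ samples give a large gain. The pinning lemma [Mon08, RT12] makes the gain the same for all $L$ codewords.

## VI. Organization of the paper

Sections VII–IX contain notation, standard inequalities and two coding lemmas. Theorem 1 is proved in Section X and Theorem 2 in Section XI. These two sections are independent. Section XII lists open questions.

## VII. Notation

We write $\mathbf 1$ for an all-one vector, $J$ for an all-one square matrix, and $\Sigma(z)$ for the sum of the entries of $z$. The symbol $|\cdot|$ applied to a set means cardinality or Lebesgue measure. Put
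$$\Omega:=2\Gamma(1+1/p)\in[1.7,2],\qquad\nu(u):=e^{-|u|^p}/\Omega.$$
If $U$ has density $\nu$, then $\mathbb E|U|^p=1/p$ and $\mathbb E|U|^{p+2}\lesssim1/p$. Its differential entropy is $h_\nu=\ln\Omega+1/p=-C_{\rm LD}(p,1/p)$.

The letter $W$ denotes a standard exponential random variable. The Fourier transform is $\hat F(\xi)=\int F(u)e^{i\xi u}\,du$.

## VIII. Preliminaries

We use the elementary inequality
$$\ln x\le p(x^{1/p}-1)\le x-1\qquad(x>0).\tag{2}$$

**Lemma 4 (Recentering).** For $u\in\mathbb R^L\setminus\{0\}$, let $S=\sum_i|u_i|^p$ and $T=\sum_i\operatorname{sgn}(u_i)|u_i|^{p-1}$. Then
$$\min_{y\in\mathbb R}\sum_i|u_i-y|^p\le S-\tfrac13L^{-2/p}\,T^2S^{-(1-2/p)}.$$

*Proof.* By Hölder's inequality, the second derivative of $\frac12\|\cdot\|_p^2$ in a direction $v$ is at most $(p-1)\|v\|_p^2$. Hence
$$\|u-y\mathbf 1\|_p^2\le S^{2/p}-2yS^{2/p-1}T+(p-1)L^{2/p}y^2.$$
The minimum of the right side is $S^{2/p}(1-\frac r{p-1})$, where $r=T^2S^{2/p-2}L^{-2/p}\in[0,1]$. Finally, $(1-\frac r{p-1})^{p/2}\le e^{-r/2}\le1-r/3$. ∎

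**Lemma 5 (van der Corput; [Ste93, Ch. VIII, §1.2]).** Let $\varphi$ be real and smooth with $|\varphi'''|\ge\tau>0$ on an interval. Let $\psi$ be smooth and compactly supported in that interval. Then $|\int e^{i\varphi}\psi|\lesssim\tau^{-1/3}\int|\psi'|$.

## IX. Basic definitions and facts

A set $\mathcal C\subset\mathbb R^n$ is a *$(p,N,L-1)$-average-radius multiple packing* if
$$\frac1L\sum_{i=1}^L\|x_i-y\|_p^p>nN$$
for all distinct $x_1,\dots,x_L\in\mathcal C$ and all $y\in\mathbb R^n$. The rate is
$$R(\mathcal C)=\limsup_{K\to\infty}\frac1n\ln\frac{|\mathcal C\cap[-K,K]^n|}{(2K)^n}.$$
Each of $C_{L-1}(p,N)$ and $\overline C_{L-1}(p,N)$ is $\limsup_{n\to\infty}\sup_{\mathcal C}R(\mathcal C)$ over the corresponding packings. The parameters $p$ and $L$ stay fixed in this limit.

The next two lemmas are forms of Varshamov's argument and of expurgation.

**Lemma 6.** Let $r\in\mathbb Z_{\ge1}$, $d>0$ and $w\ge2$. There is a subgroup of $\mathbb Z^r$ of index at most $2\exp(d\ln w+4r/w)$ whose nonzero elements have $\ell_1$ norm greater than $d$.

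*Proof.* Let $V$ be the number of integer points of $\ell_1$ norm at most $d$. Then
$$d<V\le w^d\Big(\sum_{a\in\mathbb Z}w^{-|a|}\Big)^r\le w^de^{4r/w}.$$
Take a prime $Q\in(V,2V]$. Each nonzero point counted by $V$ is nonzero modulo $Q$, so a random linear form modulo $Q$ vanishes on it with probability $1/Q$. Some form therefore vanishes on none of them. Take its kernel. ∎

**Lemma 7.** Let $A$ be a random symbol in an alphabet $\mathcal A$. Let $\mathcal F$ be a finite family of nonnegative functions on $\mathcal A$ with $\mathbb Ee^{-f(A)}\le\Theta$ for all $f\in\mathcal F$. Let $\Lambda\subset\mathbb R^n$ be a full-rank lattice whose nonzero vectors satisfy $\|v\|_p^p>2^{p-1}LnN$. Assign to every word $a\in\mathcal A^\ell$ a coset $\mathcal X_a$ of $\Lambda$.

Suppose that for every $y\in\mathbb R^n$ there are $f_1,\dots,f_\ell\in\mathcal F$ such that
$$\frac{\|x-y\|_p^p}{pN}\ge\sum_{b=1}^\ell f_b(a_b)\qquad\text{for all }a\in\mathcal A^\ell,\ x\in\mathcal X_a.\tag{3}$$
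Then there is a $(p,N,L-1)$-average-radius multiple packing with at least $E/(4L\det\Lambda)$ points per unit volume, where
$$E=\big(|\mathcal F|^\ell\,\Theta^{L\ell}e^{Ln/p}\big)^{-1/(L-1)}.$$

*Proof.* If two of $L$ distinct points lie in the same coset, convexity gives $\sum_i\|x_i-y\|_p^p>LnN$ for every $y$. In particular, one coset suffices when $E<1$.

Otherwise, draw $\lfloor E\rfloor$ words with independent symbols distributed as $A$. Call a set of $L$ indices *bad* if, for some $f_1,\dots,f_\ell\in\mathcal F$, the right sides of (3) for these words sum to at most $Ln/p$. By the Chernoff and union bounds, a given set is bad with probability at most $E^{-(L-1)}$. The expected number of bad sets is therefore at most $\lfloor E\rfloor/2$.

For some draw, deleting one index from each bad set leaves at least $E/4$ indices. The union of their cosets is an average-radius packing by (3). No coset occurs for $L$ of these indices, since a point $y$ in it would make them bad. ∎

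## X. Lower bounds for unbounded packings

### A. Random coding

**Proposition 8.** $\bar\kappa_L(p)\le p(\ln L+3)/(L-1)$.

*Proof.* Apply Lemma 7 with $N=1/p$, $\ell=n$, $Q=2Ln$ and $\Lambda=Q\mathbb Z^n$. Let $A$ be uniform on $\mathbb R/Q\mathbb Z$ and let $\mathcal X_a=a+\Lambda$. Use the $QL$ functions
$$f_v(a)=(\operatorname{dist}(a,v)-1/L)_+^p,\qquad v\in L^{-1}\mathbb Z/Q\mathbb Z.$$
Rounding $y$ gives (3), and we may take $\Theta=(\Omega+2/L)/Q$. The resulting rate is at least
$$-\frac{\ln L+L\ln(\Omega+2/L)+L/p}{L-1}-o(1)\ge-h_\nu-\frac{\ln L+3}{L-1}-o(1).\qquad∎$$

For the rest of this section, let $L_0$ be a sufficiently large absolute constant and put
$$L_*=\max\{L,L_0\},\qquad t=16\ln L_*,\qquad\rho=1/L_*,\qquad\sigma=(L_*/\ln^3L_*)^{1/5}\ge8.$$
Since $L_*\lesssim L$, it remains to show $\bar\kappa_L(p)\lesssim\sigma^{-2}$.

If $p<2\sigma^2t^2$, Proposition 8 already gives $\bar\kappa_L(p)\lesssim\sigma^{-3}$. Otherwise, choose a block length $m=2^h\ge2$ such that
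$$M:=p/m\in[\sigma^2t^2,\,2\sigma^2t^2).$$

### B. A layered lattice

Put $\theta_k=kt/p$ for $1\le k\le h$, and $\theta_{h+1}=1$. This sequence is nondecreasing because $ht\le2^hM=p$. Define
$$B_h=(1),\qquad B_{k-1}=\begin{pmatrix}B_k&\theta_kJ\\-\theta_kJ&B_k\end{pmatrix},\qquad B=B_0\in\mathbb R^{m\times m}.$$
The matrix $B-I$ is antisymmetric, so $\det B\ge1$. Each row of $B$ has squared Euclidean norm
$$1+\sum_{k=1}^h\theta_k^2\,m2^{-k}\le1+\frac{6t^2}{pM}.$$
Hadamard's inequality gives
$$\ln\det B\le\frac{3m}{p\sigma^2}.\tag{4}$$

**Lemma 9.** Let $z$ be an integer vector of the appropriate length.

1. If $0\le k\le h$ and $\Sigma(z)\ge1$, then $\max_j(B_kz)_j\ge1+(\Sigma(z)-1)\theta_{k+1}$.
2. If $1\le k\le h$, $\Sigma(z)=0$, and the right half of $z$ has sum $\zeta\ne0$, then $\|B_{k-1}z\|_\infty\ge1+|\zeta|\theta_k$.

*Proof.* Let the halves $z',z''$ of $z$ have sums $Z',Z''$. Then
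$$B_{k-1}z=\big(B_kz'+\theta_kZ''\mathbf 1,\ \ B_kz''-\theta_kZ'\mathbf 1\big).$$
Part 1 is trivial for $k=h$. Assume it for $k$, and let $Z=Z'+Z''\ge1$. If $Z'\ge1$, the left half has an entry at least
$$1+(Z'-1)\theta_k+Z''\theta_k=1+(Z-1)\theta_k.$$
Otherwise $Z'\le0$ and $Z''\ge Z$, and the right half has an entry at least
$$1+(Z''-1)\theta_k-Z'\theta_k\ge1+(Z-1)\theta_k.$$
This proves part 1 for $k-1$.

For part 2, change the sign of $z$ so that $\zeta=Z''=-Z'\ge1$. The right half then has an entry at least $1+(2\zeta-1)\theta_k$. ∎

Let $n=m\ell$, and let $\mathbf B$ act as $B$ on each of the $\ell$ blocks. Let $\mathcal E\subset\mathbb Z^n$ be the subgroup of index $2^\ell$ in which all block sums are even.

**Lemma 10.** There is a sublattice $\Lambda\subset\mathbf B\mathcal E$ whose nonzero vectors satisfy $\|v\|_p^p>Ln/p$, with
$$\ln\det\Lambda\le\ell\ln2+O\Big(\frac n{p\sigma^2}\Big)+(h+1)\ln2.$$

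*Proof.* Split each block dyadically, with the block itself at depth $0$. For $z\in\mathcal E$, let $\zeta^{(0)}(z)$ be the vector of block sums divided by $2$. For $1\le k\le h$, let $\zeta^{(k)}(z)$ list the sums over the right halves of the intervals at depth $k-1$. These maps are additive, and $\zeta^{(k)}$ has at most $2^k\ell$ entries.

Put $\theta_0=\theta_1$ and $w_k=2^{p\theta_k}\ge L_*^{11\max\{k,1\}}$. For $0\le k\le h$, Lemma 6 with $w=w_k$ and $d=Ln/(pw_k)$ gives a subgroup $\mathcal G_k$. Define
$$\Lambda=\{\mathbf Bz:\ z\in\mathcal E,\ \zeta^{(k)}(z)\in\mathcal G_k\text{ for all }k\}.$$

Let $\mathbf Bz\in\Lambda$ be nonzero, and let $k$ be least with $\zeta^{(k)}(z)\ne0$. We claim that each nonzero entry $\zeta$ of $\zeta^{(k)}(z)$ yields its own coordinate of $\mathbf Bz$ of absolute value at least $1+|\zeta|\theta_k$. For $k=0$, this follows from Lemma 9(1). For $k\ge1$, all sums at depths up to $k-1$ vanish. Hence $\mathbf Bz$ equals $B_{k-1}z_I$ on each interval $I$ at depth $k-1$, and Lemma 9(2) applies.

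Since $\theta_k\le1$ and $p\theta_k\ge2$, Bernoulli's inequality gives
$$(1+|\zeta|\theta_k)^p\ge|\zeta|(1+\theta_k)^p\ge|\zeta|w_k.$$
Therefore $\|\mathbf Bz\|_p^p\ge w_k\|\zeta^{(k)}(z)\|_1>Ln/p$.

The logarithm of the index of $\Lambda$ in $\mathbf B\mathcal E$ is at most
$$(h+1)\ln2+\frac np\sum_{k=0}^h\frac{L\ln w_k+2^{k+2}M}{w_k}.$$
As $M\lesssim L_*$, the sum is $O(1/L_*)=O(\sigma^{-2})$. Now use (4). ∎

### C. The layers seen from a center

The next lemma says that, along the diagonal direction, a whole block behaves like a single coordinate.

**Lemma 11.** For each $y\in\mathbb R^m$ there are reals $(u_Z)_{Z\in\mathbb Z}$ with $u_Z\ge u_{Z-1}+2t$ and the following property. For all $s\in\mathbb R$ and all $z\in\mathbb Z^m$ with $\Sigma(z)=Z$,
$$2\Big\|Bz-\frac s{2p}\mathbf 1-y\Big\|_\infty\ge1+\frac1p\max\{u_{Z-1}-s,\ s-u_Z\}.$$

*Proof.* Define $l_Z$ and $r_Z$ by
$$1+\frac{l_Z}p=\inf_{\Sigma(z)=Z}2\max_j(Bz-y)_j,\qquad1-\frac{r_Z}p=\inf_{\Sigma(z)=Z}2\max_j(y-Bz)_j.$$
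The left side of the claimed inequality is at least $1+\frac1p\max\{l_Z-s,\,s-r_Z\}$. Applying Lemma 9(1) to a difference $z-z'$ gives
$$l_Z-r_{Z'}\ge2t(Z-Z'-1)\qquad(Z>Z').$$
In particular, all $l_Z$ and $r_Z$ are finite. Set $u_Z=\sup_{Z'\le Z}\big(r_{Z'}+2t(Z-Z')\big)$. Then $r_Z\le u_Z\le l_{Z+1}$ and $u_Z\ge u_{Z-1}+2t$. ∎

### D. Random shifts

Let $\eta\in[0,1]$ be a parameter, to be fixed in Lemma 12. Put
$$\beta=\Big(\frac{\Gamma(1+1/p)}{1-\eta/p}\Big)^p\in[1/2,4],\qquad N=\frac{2^{-p}}{\beta p}.$$
With this choice,
$$pC_{\rm LD}(p,N)=-1-p\ln(1-\eta/p)\le-1+2\eta.\tag{5}$$

Take $\mathcal A=\{0,1\}\times[-\sigma t,\sigma t]$. The random symbol $A=(\epsilon,s)$ has independent components, with $\epsilon$ uniform. The shift $s$ is obtained by clipping to $[-\sigma t,\sigma t]$ a variable with distribution function $\Phi(\cdot/\sigma)$, where $\Phi(x)=1/(1+e^{-x})$. Clipping changes this variable with probability at most $2e^{-t}$.

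**Lemma 12.** There are $\eta\lesssim\sigma^{-2}$ and a family $\mathcal F$ of nonnegative functions on $\mathcal A$ with the following properties.

1. For each $y\in\mathbb R^m$ there is $f\in\mathcal F$ such that $\|Bz-\frac s{2p}\mathbf 1-y\|_p^p\ge pNf(\epsilon,s)$ whenever $(\epsilon,s)\in\mathcal A$, $z\in\mathbb Z^m$ and $\Sigma(z)\equiv\epsilon\pmod2$.
2. $\ln|\mathcal F|\lesssim\sigma\ln L_*$.
3. $\mathbb Ee^{-f(A)}\le\frac12+O(1/L_*)$ for all $f\in\mathcal F$.

*Proof.* Define the nondecreasing function
$$\phi(x)=\begin{cases}0,&x\le-t/2,\\[2pt]\beta\Big(1+\dfrac{\min\{x,t/2\}-\rho}p\Big)^p,&x>-t/2.\end{cases}$$
Given $y$, round each $u_Z$ from Lemma 11 down to $v_Z\in\rho\mathbb Z$. Consecutive $v_Z$ are more than $t$ apart. Let $d(s)$ be the distance from $s$ to the set of all $v_Z$. For $s\in[v_{Z-1},v_Z)$, put
$$f(\epsilon,s)=\begin{cases}\phi(-d(s)),&\epsilon\equiv Z\pmod2,\\\phi(d(s)),&\text{otherwise.}\end{cases}$$
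Let $\mathcal F$ consist of all functions obtained in this way.

For $s\in[v_{Z-1},v_Z)$, the quantity $\max\{v_{Z'-1}-s,\,s-v_{Z'}\}$ equals $-d(s)$ if $Z'=Z$ and is at least $d(s)$ otherwise. So part 1 follows from Lemma 11.

On $\mathcal A$, the function $f$ is determined by one parity bit and by those $v_Z$ with $|v_Z|\le(\sigma+1)t$. There are $O(\sigma)$ of these, each with $O(\sigma tL_*)$ possible values. This proves part 2.

For part 3, let
$$H=p\big((W/\beta)^{1/p}-1\big)+\rho.$$
Then $\mathbb EH=\rho-\eta$. By (2), $\mathbb Ee^{|H|/4}\lesssim1$ uniformly in $\eta\in[0,1]$. Hence $\Pr[|H|\ge t/2]\lesssim L_*^{-2}$. We have $e^{-\phi(x)}=\Pr[H>x]$ for $-t/2<x\le t/2$, so for all $x$,
$$e^{-\phi(x)}\le\Pr[H>x]+O(L_*^{-2}).$$
Put $\psi(x)=e^{-\phi(x)}+e^{-\phi(-x)}$ and take $H$ independent of $s$. For every $v\in\mathbb R$,
$$\mathbb E\psi(s-v)\le1+\mathbb E\Big[\Phi\Big(\frac{v+H}\sigma\Big)-\Phi\Big(\frac{v-H}\sigma\Big)\Big]+O(L_*^{-2}).\tag{6}$$

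The logistic function satisfies $|\Phi'''|\le\Phi'$ and $\Phi'(x+x')\le e^{|x'|}\Phi'(x)$. In the Taylor expansion of the bracket, the quadratic terms cancel. The expectation on the right of (6) is thus at most
$$\Phi'(v/\sigma)\Big(\frac{2(\rho-\eta)}\sigma+\frac{\mathbb E\big[|H|^3e^{|H|/8}\big]}{3\sigma^3}\Big).$$
This is nonpositive for $\eta=\rho+c\sigma^{-2}$, where $c$ is a suitable absolute constant. We have $\eta\le1$ when $L_0$ is large. Hence $\mathbb E\psi(s-v)\le1+O(L_*^{-2})$.

For $|x|\ge t/2$, the value $\psi(x)$ is a constant $\psi_\infty$ with $1\le\psi_\infty\le1+O(L_*^{-2})$. At most one $v_Z$ lies within $t/2$ of any $s$, so
$$e^{-f(0,s)}+e^{-f(1,s)}=\psi_\infty+\sum_Z\big(\psi(s-v_Z)-\psi_\infty\big).$$
Only $O(\sigma)$ terms can be nonzero on $[-\sigma t,\sigma t]$. Taking expectations proves part 3. ∎

### E. Proof of Theorem 1

Take $\Lambda$ from Lemma 10, and $\eta$ and $\mathcal F$ from Lemma 12. For a word $a=((\epsilon_b,s_b))_{b\le\ell}$, fix $z_a\in\mathbb Z^n$ whose $b$-th block sum has parity $\epsilon_b$. Put
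$$\mathcal X_a=\mathbf Bz_a-\frac1{2p}(s_1\mathbf 1,\dots,s_\ell\mathbf 1)+\Lambda.$$
Since $\Lambda\subset\mathbf B\mathcal E$, Lemma 12(1) gives (3). Also $2^{p-1}LnN=Ln/(2\beta p)\le Ln/p$. So Lemma 7 applies with $\Theta=\frac12+O(1/L_*)$.

The factor $\frac12$ in $\Theta$ compensates for the term $\ell\ln2$ in Lemma 10. Using $\ell=Mn/p$, we find that the rate $R$ satisfies
$$pR\ge-\frac L{L-1}-O\Big(\frac{M\sigma\ln L_*}L+\frac M{L_*}+\frac1{\sigma^2}\Big)-o(1)$$
as $\ell\to\infty$. Now $M\sigma\ln L_*\lesssim\sigma^3\ln^3L_*=L_*\sigma^{-2}$, so $pR\ge-1-O(\sigma^{-2})-o(1)$. By (5), $\bar\kappa_L(p)\lesssim\sigma^{-2}$. Together with Proposition 8, this proves Theorem 1. ∎

## XI. Upper bounds for unbounded packings

Let $\mu$ be a finitely supported probability measure on $\mathbb R$. Take independent $X\sim\mu$ and $U\sim\nu$, and put $Y=X+U$. Given $Y$, let $U_1,\dots,U_L$ be independent samples from the conditional law of $U$. The relative gain from recentering is
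$$g(\mu):=1-p\,\mathbb E\min_{y\in\mathbb R}\frac1L\sum_{i=1}^L|U_i-y|^p\in[0,1].$$
Theorem 2 follows from the next two propositions.

**Proposition 13.** $\kappa_L(p)\ge g_*:=\inf_\mu g(\mu)$.

**Proposition 14.** $g(\mu)\gtrsim\min\{L^{-6/7},\,p^{1/3}/L\}$ for every finitely supported $\mu$.

### A. Reduction to one dimension and proof of Proposition 13

Suppose $\kappa_L(p)<g_*$, so that $g_*>0$. Put $d_0=(1-g_*)/p$ and $N=e^{-g_*}/p>d_0$. Then $C_{L-1}(p,N)>-h_\nu$. So there is $\gamma>0$ such that, for arbitrarily large $n$, some $(p,N,L-1)$-multiple packing $\mathcal D\subset[-K,K]^n$ satisfies
$$K\ge n^2,\qquad|\mathcal D|\ge(2K)^ne^{n(2\gamma-h_\nu)}.$$
We find $L$ points of $\mathcal D$ in one ball of radius $(nN)^{1/p}$. In this subsection, $X$ is uniform on $\mathcal D$, $U\sim\nu^{\otimes n}$ is independent of $X$, and $Y=X+U$.

*Pinning.* Choose $\varepsilon>0$ so that $d_k:=(d_0^{1/p}+k\varepsilon)^p$ satisfies $d_5\le N$. Fix a quantizer $Q:\mathbb R\to\mathcal Q$, with $\mathcal Q\subset\mathbb R$ finite, such that $\int|u-Q(u)|^p\nu(u)\,du\le\varepsilon^p$. Put $V_j=Q(U_j)$.

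Let $T$ be a large integer, independent of $n$. For any indices $j,j_1,\dots,j_T$, the chain rule gives
$$\sum_{k=0}^{T-1}I(V_j;V_{j_{k+1}}\mid Y,V_{j_1},\dots,V_{j_k})\le\ln|\mathcal Q|.$$
Averaging over the indices yields a set $\mathcal J$ of fewer than $T$ coordinates with
$$\frac1{n^2}\sum_{j,j'}I(V_j;V_{j'}\mid Y,V_{\mathcal J})\le\frac{\ln|\mathcal Q|}T.\tag{7}$$
Given $(Y,V_{\mathcal J})$, sample $X^1,\dots,X^L$ independently from the conditional law of $X$. Put $U^i=Y-X^i$ and $V^i_j=Q(U^i_j)$.

*The samples are distinct with probability $1-o(1)$.* The probability that $X^1=X^2$ is at most the best probability of guessing $X$ from $(Y,V_{\mathcal J})$. With probability $1-o(1)$, we have $\|U\|_\infty\le n$ and $\nu^{\otimes n}(U)\le e^{n(\gamma-h_\nu)}$. The probability that this occurs and a given guessing rule succeeds is at most
$$|\mathcal Q|^T(2K+2n)^n\,\frac{e^{n(\gamma-h_\nu)}}{|\mathcal D|}\le e\,|\mathcal Q|^Te^{-\gamma n}.$$

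*The new center.* Let $\Psi_j$ be the unique minimizer of $y\mapsto\sum_i|V^i_j-y|^p$. Put $D_i=\frac1n\|V^i-\Psi\|_p^p$. By symmetry, $\bar D:=\mathbb E[D_i\mid Y,V_{\mathcal J}]$ does not depend on $i$.

For $j\notin\mathcal J$, condition on $V_{\mathcal J}$ and on all coordinates of $Y$ except $Y_j$. Then $X_j$ has some finitely supported law $\mu$, while $U_j\sim\nu$ remains independent of $X_j$. So $U^1_j,\dots,U^L_j$ are distributed as in the definition of $g(\mu)$. Minkowski's inequality now gives $\mathbb E\bar D\le d_1+o(1)$. By Markov's inequality,
$$\Pr[\bar D\le d_2]\ge1-d_1/d_2-o(1).$$

*All $L$ distances are small.* Each $D_i$ is an average over $j$ of a bounded function of the column $(V^1_j,\dots,V^L_j)$. The conditional mutual information between two columns is $L$ times the corresponding term in (7). By Pinsker's inequality, $\mathbb E(D_i-\bar D)^2\to0$ as $T\to\infty$, uniformly in $n$. For large fixed $T$, we therefore have $\max_iD_i\le d_3$ with probability bounded away from zero.

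By the law of large numbers, $\|U^i-V^i\|_p\le2\varepsilon n^{1/p}$ for all $i$ with probability $1-o(1)$. So, for large $n$, with positive probability the points $X^i$ are distinct and satisfy
$$\|X^i-(Y-\Psi)\|_p^p\le nd_5\le nN\qquad(1\le i\le L).$$
This contradicts the packing property. ∎

### B. Two ways to improve the center

We return to one dimension and write $g=g(\mu)$. Let $R=W^{1/p}$ be independent of $X$. Its density is $q(u)=pu^{p-1}e^{-u^p}$ on $u>0$. Let $P_+$ and $P_-$ be the densities of $X+R$ and $X-R$. Put
$$\lambda(y)=\mathbb E\big[|U|^p\,\big|\,Y=y\big],\qquad\alpha=1-2/p.$$

**Lemma 15.** We have $\|P_+-P_-\|_1\lesssim\sqrt g$ and
$$g\ge\frac p{3L}\,\mathbb E\Big[|U|^{2p-2}\Big(\frac{|U|^p+(L-1)\lambda(Y)}L\Big)^{-\alpha}\Big]\ge\frac1{3L}.\tag{8}$$

*Proof.* Apply Lemma 4 to $(U_1,\dots,U_L)$ and expand $T^2S^{-\alpha}$. Given $Y$, the off-diagonal terms have nonnegative expectation. For $\alpha=0$, each such expectation is a square. For $\alpha>0$, write
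$$S^{-\alpha}=\frac1{\Gamma(\alpha)}\int_0^\infty s^{\alpha-1}e^{-sS}\,ds.$$
By conditional independence, for each $s$ the expectation factors as a square times a positive number.

Keep only the $L$ diagonal terms. In each, apply Jensen's inequality to the other $L-1$ summands of $S$. This gives the first inequality in (8).

Let $\Xi$ be the quantity in parentheses in (8), so $\mathbb E\Xi=1/p$. With $\tau=p/(2p-2)$, Hölder's inequality gives
$$\frac1p=\mathbb E|U|^p\le\big(\mathbb E|U|^{2p-2}\Xi^{-\alpha}\big)^\tau(\mathbb E\Xi)^{1-\tau}.$$
This proves the second inequality.

For the bound on $P_+-P_-$, use the center $y=\frac{\sqrt g}p\operatorname{sgn}\big(P_+(Y)-P_-(Y)\big)$. Taylor's theorem gives
$$|U-y|^p\le|U|^p-py\operatorname{sgn}(U)|U|^{p-1}+\tfrac12g\,(|U|+1/p)^{p-2}.$$
We have $\mathbb E(|U|+1/p)^{p-2}\le(p^{-1/p}+1/p)^{p-2}\lesssim1/p$. Also,
$$p\operatorname{sgn}(u)|u|^{p-1}\nu(u)=\big(q(u)-q(-u)\big)/\Omega.$$
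Taking expectations yields $g\ge\sqrt g\,\|P_+-P_-\|_1/\Omega-O(g)$, as required. ∎

### C. A dispersive estimate

**Lemma 16.** There is an absolute constant $p_0\ge4$ such that the following holds for $p\ge p_0$. Let $a>0$, and let $\mathcal S\subset\mathbb R$ be measurable with $|\mathcal S\cap I|\le a/p$ for every unit interval $I$. Then for every integer $r$ with $1\le r\le p$,
$$\int_{\mathcal S}P_+\lesssim a\big(r^{-1/3}+r^{2/3}\|P_+-P_-\|_1\big).$$

*Proof.* Let $G=p(R-1)$. By (2) and dominated convergence, $\mathbb Ee^{zG}\to\Gamma(1+z)$ as $p\to\infty$, uniformly on a complex neighborhood of $0$. Put
$$\vartheta(\omega)=2\operatorname{Im}\ln\mathbb Ee^{i\omega G}.$$
Then $\vartheta'''(0)\to4\zeta(3)>1$, where $\zeta$ is the Riemann zeta function. This nonzero limit is the skewness described in Section V. Hence there are absolute constants $\omega_0$ and $p_0$ such that, for $p\ge p_0$ and $|\omega|\le\omega_0$:

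- $\mathbb Ee^{i\omega G}\ne0$;
- $\vartheta'''(\omega)\ge1$;
- the first three derivatives of $\vartheta$ are $O(1)$.

For $|\xi|\le p\omega_0$, we have
$$\hat q(\xi)/\hat q(-\xi)=e^{i(2\xi+\vartheta(\xi/p))}.\tag{9}$$

Fix a nonzero, nonnegative Schwartz function whose Fourier transform is supported in $(-\omega_0,\omega_0)$. Let $\chi$ be its convolution with $e^{-|x|/2}$. Then $\hat\chi$ is smooth and supported in the same interval, and $\chi(x)\gtrsim e^{-|x|/2}$. For integers $j\ge0$, define
$$K_j(u)=\frac p{2\pi}\int\hat\chi(\omega)\,e^{i(j\vartheta(\omega)-p(u-2j)\omega)}\,d\omega.$$
Then $K_0(u)=p\chi(pu)$, and (9) gives
$$P_+*K_{j-1}=P_-*K_j.\tag{10}$$

From its formula, $q(u)\le pe^{-p|u-1|/2}$. On the other hand, $\mathbb Ee^{-|G|/2}\gtrsim1$ by (2), so
$$(q*K_0)(u)=p\,\mathbb E\chi\big(p(u-1)-G\big)\gtrsim pe^{-p|u-1|/2}.$$
Consequently,
$$P_+\lesssim P_+*K_0\quad\text{pointwise}.\tag{11}$$

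Let $1\le j\le p$. Lemma 5 gives $|K_j|\lesssim pj^{-1/3}$. If $|u-2j|$ exceeds a large absolute constant, the phase has derivative at least $p|u-2j|/2$ in absolute value, and its next two derivatives are $O(p)$. Two integrations by parts then give $|K_j(u)|\lesssim p^{-1}(u-2j)^{-2}$. Summing over unit intervals,
$$\sup_x\int_{\mathcal S-x}|K_j|\lesssim aj^{-1/3}.\tag{12}$$

Finally, (10) telescopes to
$$P_+*K_0=P_+*K_r-\sum_{j=1}^r(P_+-P_-)*K_j.$$
Integrate over $\mathcal S$ and apply (11) and (12). ∎

### D. Proof of Proposition 14

For $p<p_0$, the bound $g\ge1/(3L)$ suffices. Assume $p\ge p_0$ and put
$$r=\big\lfloor\min\{p,\,g^{-1/2}\}\big\rfloor\ge1,\qquad a=c_1r^{1/3},$$
where $c_1\in(0,1)$ is a small absolute constant. Then $a\le p$, and $a\le L$ by (8). We show that $\lambda(X+R)\lesssim1/a$ with probability at least $0.7$.

Let $F=\mu*\nu$ be the density of $Y$. Define the local mass
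$$\bar\mu(y)=\int\frac{\mu(dx)}{1+(y-x)^2}.$$
Its integral is $\pi$, and it varies by at most an absolute factor on any interval of length $2$. We use three events.

*First event: $1/10\le R^p\le10$.* This has probability $e^{-1/10}-e^{-10}>0.9$. Since $p\ge4$, it implies $1/2\le R\le2$.

*Second event: $X+R\notin\mathcal S$*, where $\mathcal S=\{y:\lambda(y)F(y)>\bar\mu(y)/a\}$. We have $\lambda F=\mu*(|\cdot|^p\nu)$ and $\mathbb E[|U|^p(1+U^2)]\lesssim1/p$. Hence, for every unit interval $I$,
$$\int_I\lambda F\lesssim\frac1p\inf_I\bar\mu,\qquad\text{and so}\qquad|\mathcal S\cap I|\lesssim\frac ap.$$
Since $r\sqrt g\le1$, Lemmas 15 and 16 give $\Pr[X+R\in\mathcal S]\lesssim ar^{-1/3}=c_1$. Choose $c_1$ so that this probability is at most $0.1$.

*Third event: $\mu([X,X+\frac12])>c_2\bar\mu(X)$.* Fix an interval of length $1/2$ and a number $b\ge0$. The atoms $x$ in this interval with $\mu([x,x+\frac12])\le b$ have total mass at most $b$, as one sees from the leftmost such atom. Sum this over a partition of $\mathbb R$ into intervals $I$ of length $1/2$, with $b=c_2\sup_I\bar\mu$. The event fails with probability $O(c_2)$, which is at most $0.1$ for a small absolute constant $c_2$.

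All three events hold with probability at least $0.7$. When they do, every point of $[X,X+\frac12]$ is within distance $R$ of $X+R$. Thus
$$F(X+R)\ge\nu(R)\,\mu([X,X+\tfrac12])\gtrsim\bar\mu(X)\gtrsim\bar\mu(X+R).$$
Since $X+R\notin\mathcal S$, it follows that $\lambda(X+R)\lesssim1/a$.

Restrict the expectation in (8) to $U>0$, where $\nu(u)=u^{1-p}q(u)/(p\Omega)$. Using $a\le L$, and $a^{2/p}\le p^{2/p}\lesssim1$, we get
$$g\ge\frac1{3\Omega L}\,\mathbb E\Big[R^{p-1}\Big(\frac{R^p}L+\lambda(X+R)\Big)^{-\alpha}\Big]\gtrsim\frac{a^\alpha}L\gtrsim\frac aL.$$
Therefore
$$g\gtrsim\frac1L\min\{p^{1/3},\,g^{-1/6}\}.$$
So either $g\gtrsim p^{1/3}/L$ or $g\gtrsim L^{-6/7}$. This proves Proposition 14, and with it Theorem 2. ∎

## XII. Open questions

1. What is the growth exponent of $\sup_{p\ge2}L(p,\delta)$ as $\delta\to0$? Corollary 3 places it between $7/6$ and $5/2$.
2. Can $p^{1/3}/L$ in Theorem 2 be replaced by $p/L$? The loss comes from the restriction $r\le p$ in Lemma 16. A positive answer would show that random coding is optimal up to a logarithm for $L\ge p^7$, uniformly in $p$.
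3. Our bounds do not distinguish the two notions of radius. The question from [ZV22a] of whether $\kappa_L(2)=\bar\kappa_L(2)$ for finite $L\ge3$ remains open, as does its analogue for $p>2$.
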